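# THE EXACT BALANCE CONDITION FOR ε-M-ESTIMATORS IN LINEAR REGRESSION – PREDICTABLE CASE

Claude

*Autonomous unpublished manuscript*

Lachout proved consistency of ε-M-estimators in linear regression under a balance between the height of the loss and the design mass outside hyperplanes. We determine how far this condition can be weakened. The loss is continuous, bounded, and tends to its supremum at infinity. The errors are i.i.d., and no shift lowers their expected loss. The regressors have a limit empirical distribution.

With no further structure, the condition cannot be weakened. If each regressor depends on past errors only, the necessary and sufficient condition involves subspaces of *codimension two*. For limit designs in general position apart from one such subspace, we find a second sharp threshold, beyond which the estimator may have no cluster point.

*Keywords:* M-estimator, bounded loss, adaptive design, estimator consistency, counterexample

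*AMS Subject Classification:* 62J05, 62F12, 62F35, 90C15

## 1. INTRODUCTION

This paper concerns the regression model $Y_i=X_i^\top\beta_0+e_i$, $\beta_0\in\mathbb R^d$, with the objective
$$f_t(\beta)=\frac1t\sum_{i=1}^t\rho(Y_i-X_i^\top\beta).$$
An $\varepsilon_t$-M-estimator is any map $\hat\beta_t$, measurable or not, with $f_t(\hat\beta_t)\le\inf f_t+\varepsilon_t$. If $\rho$ is bounded, as Tukey's biweight is, a very large $\beta$ pays only a bounded price for each observation it misses. Consistency then depends on how well it can fit the other observations.

**Definition 1.** For a Borel probability measure $G$ on $\mathbb R^d$ put
$$\mathsf M_k=\inf\{G(\mathbb R^d\setminus E)\mid E\text{ is a linear subspace of codimension }k\},$$
and $\mathsf M_k=1$ if $k>d$. Hyperplanes always pass through the origin.

Lachout [7, Theorem 5] requires no dependence structure of the data, only that the empirical measures of $(X_i,e_i)$ converge weakly almost surely. Let the limit be $G\otimes Q$. Let $\mathsf H$ be the limit of $\rho$ at infinity, $r=\int\rho\,\mathrm dQ$, and $\bar\varepsilon=\limsup\varepsilon_t$. His balance condition R7 then reads
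$$\mathsf H\mathsf M_1>r+\bar\varepsilon. \tag{1}$$
If (1) holds and $\beta_0$ minimizes the limit objective, the estimator is almost surely bounded and its cluster points are $\bar\varepsilon$-minimizers of that objective.

The same inequality, with $\bar\varepsilon=0$, is the hypothesis for weak continuity of regression M-functionals in Fasano, Maronna, Sued and Yohai [5, Theorem 2]. For time series, the closest work is by Johansen and Nielsen [6]; see also [3, 4]. They prove boundedness in probability by restricting the frequency of regressors almost orthogonal to one direction, which is again a condition on hyperplanes. They allow discontinuous losses and trending regressors, which we do not treat.

Under the assumptions on the loss and errors given in Section 2, each condition below is necessary and sufficient for almost sure boundedness of all $\varepsilon_t$-M-estimators. Here boundedness is required for all designs of the given kind with limit $G$, and all tolerances with upper limit $\bar\varepsilon$.

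| Design | Exact condition |
|---|---|
| fixed in advance | $(\mathsf H-r)\mathsf M_1>\bar\varepsilon$ |
| **predictable** | $(\mathsf H-r)\mathsf M_1>\bar\varepsilon$ and $\mathsf H\mathsf M_2>r+\bar\varepsilon$ |
| arbitrary, with joint limit $G\otimes Q$ | $\mathsf H\mathsf M_1>r+\bar\varepsilon$ |

The first row follows from a standard covering argument, and sufficiency in the last row is Lachout's theorem. The middle row is our main result (Theorems 1 and 3), and I have found neither direction of it in the literature. For example, with an intercept and one covariate we always have $\mathsf M_2=1$. If $\varepsilon_t\to0$, it is then enough that the limit law of the covariate is nondegenerate. With two covariates, an arbitrarily small predictable perturbation of an i.i.d. design can send every estimator to infinity.

There are two further results. First, when $\varepsilon_t\to0$ and $\mathsf M_1>0$, minimizing over balls of subexponentially growing radius removes the need for a balance, and exponential growth does not (Theorems 2 and 5). Second, the two conclusions of [7], boundedness and existence of cluster points, have different thresholds. For $\bar\varepsilon=0$ and designs in general position apart from one subspace of codimension two, these are $\mathsf H\mathsf M_2>r$ and $\mathsf H\sqrt{\mathsf M_2}>r$ (Theorem 6).

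Some of the tools are borrowed. Turning a mistake bound into a small family of predictors is an idea from online learning [2]; see [11] for uniform martingale laws. The determinant argument in Lemma 5 is of the kind used by Lai and Wei [8]. Our counterexample stores the errors in the digits of one parameter, as in feedback and feedforward coding [10, 12]. A related mechanism makes least squares inconsistent in autoregressions with a repeated explosive root [9].

## 2. GENERAL RESULT

Let $(\Omega,\mathcal A,\mathsf{prob})$ carry a filtration $(\mathcal F_t)_{t\ge0}$.

**Assumption P1.** The loss $\rho$ is continuous, $\min\rho=0$, and $\rho\le\mathsf H=\lim_{|u|\to\infty}\rho(u)\in(0,\infty)$.

**Assumption P2.** Each $e_i$ is $\mathcal F_i$-measurable, is independent of $\mathcal F_{i-1}$, and has law $Q$. Moreover, $r=\int\rho(e)\,Q(\mathrm de)\le\int\rho(e-u)\,Q(\mathrm de)$ for all $u\in\mathbb R$.

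**Assumption P3.** Each $X_i$ is predictable, that is, $\mathcal F_{i-1}$-measurable. The empirical measures of $X_1,\dots,X_t$ converge weakly to $G$ almost surely.

**Assumption P4.** The numbers $\varepsilon_t>0$ have $\limsup\varepsilon_t=\bar\varepsilon<\infty$.

These assumptions give $r<\mathsf H$. The limit objective and its $\bar\varepsilon$-minimizers are
$$g(\beta)=\iint\rho\big(e-x^\top(\beta-\beta_0)\big)\,G(\mathrm dx)\,Q(\mathrm de),\qquad \Psi=\{g\le r+\bar\varepsilon\}.$$

In all lemmas and proofs we rescale and translate so that $\mathsf H=1$ and $\beta_0=0$. We write
$$\varphi=1-\rho,\qquad b=1-r,\qquad p_k=1-\mathsf M_k,\qquad \Gamma_t=1-f_t .$$
Thus $\Gamma_t(\beta)$ is the average of $\varphi(e_i-X_i^\top\beta)$.

Given $\delta\in(0,1)$, we fix $A,B,\kappa>0$ such that

- $\varphi(u)\le\delta$ for $|u|\ge A/2$;
- $Q(|e|>A/2)<\delta$ and $G(\|x\|\ge B)<\delta$;
- $|\varphi(u)-\varphi(u')|\le\delta$ for $|u-u'|\le3\kappa$.

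Put $I_t(\beta)=\{i\le t\mid \|X_i\|\le B,\ |X_i^\top\beta|\le A\}$. An index outside this set has $\|X_i\|>B$, or $|e_i|>A/2$, or contributes at most $\delta$. Hence, almost surely, for all large $t$ and all $\beta$,
$$t\Gamma_t(\beta)\le\sum_{i\in I_t(\beta)}\varphi(e_i-X_i^\top\beta)+3\delta t. \tag{2}$$

The first lemma is deterministic. It says that once the fitted regressors leave the neighbourhood of a subspace of codimension two, the later fitted values can be predicted from a short description.

**Lemma 1.** Let $d\ge1$ and $A,B,\eta,\kappa>0$. There are constants $C,R$ and, for each $t$, a family of at most $Ct^d$ *rules*. A rule consists of a time $\tau\in\{0,\dots,t\}$, a hyperplane $V(x_1,\dots,x_\tau)$, and numbers $\hat u_i(x_1,\dots,x_i)$ for $\tau<i\le t$, all Borel in their arguments.

For any $x_1,\dots,x_t,\beta\in\mathbb R^d$ and any $I\subset\{i\le t\mid\|x_i\|\le B,\ |x_i^\top\beta|\le A\}$, some rule has the following properties.

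1. If $d=1$, then $\tau=0$. If $d\ge2$, the points $x_i$ with $i\in I$, $i<\tau$, lie within $\eta$ of one subspace of codimension two.
2. $|x_i^\top\beta-\hat u_i|\le2\kappa$ for $i\in I$, $i>\tau$.
3. If $\|\beta\|\ge R$, then $\operatorname{dist}(x_i,V)\le\eta$ for $i\in I$, $i>\tau$.

*Proof.* Put $V_0=\{0\}$. For $k=1,\dots,d-1$, let $j_k$ be the least index in $I$ with $\operatorname{dist}(x_{j_k},V_{k-1})>\eta$, and let $V_k=V_{k-1}+\mathbb Rx_{j_k}$. These indices increase. If one of them does not exist, a rule with $\tau=t$ works. Otherwise take $\tau=j_{d-1}$ (or $\tau=0$ if $d=1$) and $V=V_{d-1}$. For $d\ge2$, property 1 holds with $V_{d-2}$.

Let $\gamma$ be a unit normal of $V$, chosen as a Borel function of the points $x_{j_k}$. Write $\beta=v+s\gamma$ with $v\in V$. In the Gram–Schmidt basis of these points, the coordinates of $v$ satisfy
$$\eta|v_k|\le A+B\sum_{l<k}|v_l|.$$
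So $\|v\|\le C_0=C_0(d,A,B,\eta)$. With $\xi_i=x_i^\top\gamma$ we get $|s\xi_i|\le A_1:=A+BC_0$ for $i\in I$. This gives property 3 with $R=C_0+A_1/\eta$.

Let $\sigma$ be the least index in $I$ with $\sigma>\tau$ and $|s\xi_\sigma|\ge\kappa$, or $\sigma=t+1$ if there is none. From fixed finite nets choose $\hat v$ within $\kappa/B$ of $v$ and, if $\sigma\le t$, $\hat w$ within $\kappa^2/A_1$ of $s\xi_\sigma$. Put
$$\hat u_i=x_i^\top\hat v\quad(\tau<i<\sigma),\qquad \hat u_i=x_i^\top\hat v+\hat w\,\xi_i/\xi_\sigma\quad(i\ge\sigma).$$
For $i\in I$ we have $|s\xi_i|<\kappa$ in the first case and $|\xi_i/\xi_\sigma|\le A_1/\kappa$ in the second. Property 2 follows.

The rule is determined by $(j_1,\dots,j_{d-1},\sigma,\hat v,\hat w)$, which has at most $Ct^d$ values. On inputs where its formulas are undefined, we give it fixed default values. □

**Lemma 2.** Let P1–P3 hold and $\delta\in(0,1)$. There is $R$ such that almost surely, for all large $t$,
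$$\sup_{\|\beta\|\ge R}\Gamma_t(\beta)\le\max\{p_2,\,bp_1\}+8\delta .$$

*Proof.* Take $\eta$ from Lemma 7 of the Appendix, for $F=\mathbb R^d$ and $k=1,2$. Take $R$ from Lemma 1. For each rule, the sequences $\hat u_i$ and
$$\chi_i=\mathbb I[i>\tau,\ \operatorname{dist}(X_i,V)\le\eta]$$
are predictable. There are polynomially many rules. By Lemma 6 and the Borel–Cantelli lemma, almost surely for large $t$ every rule satisfies
$$\sum_{i\le t}\chi_i\varphi(e_i-\hat u_i)\le b\sum_{i\le t}\chi_i+\delta t. \tag{3}$$

Let $\|\beta\|\ge R$, and choose the rule for $I=I_t(\beta)$. By property 1 and Lemma 7, the indices $i\le\tau$ contribute at most $p_2\tau+\delta t+1$ to the sum in (2). By properties 2 and 3, inequality (3) and Lemma 7, the other indices contribute at most $bp_1(t-\tau)+3\delta t$. Therefore
$$t\Gamma_t(\beta)\le p_2\tau+bp_1(t-\tau)+7\delta t+1. \qquad\square$$

**Lemma 3.** Let P1–P3 hold and $\delta\in(0,1)$. There are $c,R>0$ such that almost surely, for all large $t$,
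$$\Gamma_t(\beta)\le bp_1+6\delta\quad\text{whenever }R\le\|\beta\|\le e^{ct}.$$
If all $X_i$ are $\mathcal F_0$-measurable, this holds for all $\|\beta\|\ge R$.

*Proof.* Take $\eta$ from Lemma 7 for $F=\mathbb R^d$ and $k=1$. Put $R=(A+\kappa)/\eta$ and $c=\delta^2/(4d)$. The shell $R\le\|\beta\|\le e^{ct}$ contains a $\kappa/B$-net with $O(e^{cdt})$ points. For a net point $\tilde\beta$, put $\hat u_i=X_i^\top\tilde\beta$ and $\chi_i=\mathbb I[\operatorname{dist}(X_i,\tilde\beta^\perp)\le\eta]$. By Lemma 6, almost surely (3) eventually holds for all net points.

For the net point closest to $\beta$ and for $i\in I_t(\beta)$, we have $|X_i^\top\beta-\hat u_i|\le\kappa$, and hence $\chi_i=1$. Now (2), (3) and Lemma 7 give the bound.

For the last assertion, condition on the design. The affine functions $\beta\mapsto X_i^\top\beta-j\kappa$, with $i\le t$, $j\in\mathbb Z$ and $|j\kappa|\le A+\kappa$, have $O(t^d)$ sign patterns. Replace the net by one vector of norm at least $R$ from each pattern that contains such a vector. □

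**Theorem 1.** Let P1–P4 hold, and suppose that
$$\mathsf H\mathsf M_2>r+\bar\varepsilon\qquad\text{and}\qquad(\mathsf H-r)\mathsf M_1>\bar\varepsilon. \tag{4}$$
Then, outside one null set, every $\varepsilon_t$-M-estimator is bounded and all its cluster points lie in $\Psi$.

*Proof.* By Lemma 8, $f_t(\hat\beta_t)\le f_t(0)+\varepsilon_t$ has upper limit at most $r+\bar\varepsilon$. Condition (4) says that $1-\max\{p_2,bp_1\}>r+\bar\varepsilon$. Lemma 2 with small $\delta$ therefore gives $\|\hat\beta_t\|<R$ for all large $t$. Lemma 8 then places every cluster point in $\Psi$. □

The proof compares $\hat\beta_t$ only with $\beta_0$. It thus applies to any parameter set containing $\beta_0$. Using Lemma 3 in place of Lemma 2 gives the next result.

**Theorem 2.** Let P1–P4 hold and $(\mathsf H-r)\mathsf M_1>\bar\varepsilon$. There is $c>0$ such that the conclusion of Theorem 1 holds for $\varepsilon_t$-minimizers over $\{\|\beta\|\le R_t\}$, whenever $R_t\to\infty$ and $R_t\le e^{ct}$ for large $t$. If all $X_i$ are $\mathcal F_0$-measurable, the conclusion also holds for unrestricted estimators.

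## 3. COUNTEREXAMPLES

In this section $\rho$ satisfies P1, $Q$ satisfies the inequality in P2, and $G$ is arbitrary. We take independent i.i.d. sequences $Z_i\sim G$ and $e_i\sim Q$. The $\sigma$-algebra $\mathcal F_t$ is generated by all the $Z_i$ and by $e_1,\dots,e_t$.

Every design below has $X_i-Z_i\to0$. So the empirical measures of $(X_i,e_i)$ converge weakly to $G\otimes Q$ almost surely.

**Lemma 4.** Let $T\subset\mathbb N$ be infinite. Suppose that almost surely, for every $R$,
$$\limsup_{t\in T}\ \inf_{\|\beta\|\ge R}f_t(\beta)\le\lambda .$$
If $\lambda<r-\bar\varepsilon$, then under P4 every $\varepsilon_t$-M-estimator tends to infinity along $T$ almost surely. If $\lambda\le r+\bar\varepsilon$, some estimator does so, for suitable deterministic $\varepsilon_t\to\bar\varepsilon$.

*Proof.* By Lemma 8, $\inf_{\|\beta\|\le R}f_t\to r$ for each $R$. This proves the first assertion.

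In the second case, it shows that $\operatorname{gap}_t(j)=\inf_{\|\beta\|\ge j}f_t-\inf f_t$ has upper limit at most $\bar\varepsilon$ along $T$. Choose increasing $n_j$ such that, with probability at least $1-2^{-j}$, we have $\operatorname{gap}_t(j)<\bar\varepsilon+1/j$ for all $t\in T$, $t\ge n_j$. Put $\varepsilon_t=\bar\varepsilon+1/j$ for $n_j\le t<n_{j+1}$. Almost surely, for all large $j$, each $t\in T$ in this range admits an $\varepsilon_t$-minimizer of norm at least $j$. □

**Theorem 3.** Let $d\ge2$, and let $\Delta_i>0$ be any numbers. There is a design satisfying P3, with $\|X_i-Z_i\|\le\Delta_i$ for all $i$, that has the following properties.

1. If $\mathsf H\mathsf M_2\le r+\bar\varepsilon$, then for suitable $\varepsilon_t\to\bar\varepsilon$ some estimator is almost surely unbounded. If $\mathsf H\mathsf M_2<r-\bar\varepsilon$, this holds for every estimator under P4.
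2. If $\mathsf H^2\mathsf M_2\le r^2+(\mathsf H+r)\bar\varepsilon$, then for suitable $\varepsilon_t\to\bar\varepsilon$ some estimator satisfies $\|\hat\beta_t\|\to\infty$ almost surely. If $\mathsf H^2\mathsf M_2<r^2-(\mathsf H+r)\bar\varepsilon$, this holds for every estimator under P4.

If the first coordinate is an intercept, equal to one $G$-almost surely, it can be left unperturbed.

*Proof.*

1. *The design.* The map $E\mapsto G(E)$ is upper semicontinuous on the compact Grassmannian. So some $E$ of codimension two has $G(E)=p_2$. Let $\gamma_1,\gamma_2$ be an orthonormal basis of $E^\perp$, and take $v_1,v_2$ with $v_j^\top\gamma_l=\mathbb I[j=l]$. If there is an intercept and $p_2>0$, we subtract vectors of $E$ from $v_1,v_2$ to make their first coordinates zero. (If $p_2=0$, no perturbation is needed.)

   Fix $u_0$ with $\rho(u_0)=0$. Put $t_0=0$ and $t_k=k!$ for $k\ge1$, and call $(t_{k-1},t_k]$ the $k$th block. For $i$ in this block, let $\tilde e_i$ be $e_i-u_0$ clipped to $[-k,k]$. With $q=k^2+1$, put
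$$S_i=\sum_{t_{k-1}<j\le i}q^{-j}\tilde e_j,\qquad S_i^-=\sum_{t_{k-1}<j<i}q^{-j}\tilde e_j .$$
   Both sums have modulus at most one. For $i$ and $t$ in the block, define
$$X_i=Z_i+\mathbb I[Z_i\in E]\,\frac{q^i}{s_k}\,(v_1-S_i^-v_2),\qquad \beta^{(t)}=s_k(S_t\gamma_1+\gamma_2). \tag{5}$$
   Here $s_0=1$, and the constants $s_k\uparrow\infty$ are so large that $\|X_i-Z_i\|\le\min\{\Delta_i,1/(ks_{k-1})\}$ throughout block $k$. The design satisfies P3, and $s_k\le\|\beta^{(t)}\|\le2s_k$.

2. *The fit.* Let $i\le t$ both lie in block $k$, and let $Z_i\in E$. Then
$$X_i^\top\beta^{(t)}=q^i(S_t-S_i^-)=\tilde e_i+\sum_{i<j\le t}q^{i-j}\tilde e_j .$$
   The last sum has modulus at most $1/k$. So the residual is within $1/k$ of $u_0$, unless $e_i$ was clipped. Almost surely only $o(t)$ of the first $t$ errors are clipped.

   For the same indices, the last vector of the preceding block satisfies $|X_i^\top\beta^{(t_{k-1})}|\le2/k$.

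3. *The levels.* Put $z=t_{k-1}/t$. Since $t_{k-2}/t\to0$, step 2 and the strong law of large numbers give, almost surely,
$$\Gamma_t(\beta^{(t)})\ge p_2(1-z)-o(1),\qquad \Gamma_t(\beta^{(t_{k-1})})\ge p_2z+bp_2(1-z)-o(1).$$
   At $t=t_k$ we have $z\to0$. So Lemma 4 applies with $T=\{t_k\}$ and $\lambda=\mathsf M_2$, which proves assertion 1.

   Since $b+r=1$, we also have
$$\Gamma_t(\beta^{(t_{k-1})})+r\,\Gamma_t(\beta^{(t)})\ge p_2-o(1).$$
   At every time, one of the two vectors therefore has $\Gamma_t\ge p_2/(1+r)-o(1)$. Lemma 4 with $T=\mathbb N$ and $\lambda=(r+\mathsf M_2)/(1+r)$ proves assertion 2. □

**Theorem 4.** Let $d\ge1$. In each of the following cases, some estimator is almost surely unbounded for suitable $\varepsilon_t\to\bar\varepsilon$.

1. $(\mathsf H-r)\mathsf M_1\le\bar\varepsilon$, and $X_i=Z_i$.
2. $\mathsf H\mathsf M_1\le r+\bar\varepsilon$, and $X_i$ is a suitable function of $i,Z_i,e_i$ with $X_i-Z_i\to0$.

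*Proof.* Take a unit vector $\gamma$ with $G(\gamma^\perp)=p_1$. In case 1, $\liminf\Gamma_t(s\gamma)\ge bp_1$ for every $s$. Apply Lemma 4 with $\lambda=1-bp_1$.

In case 2, put $X_i=Z_i+\mathbb I[Z_i\in\gamma^\perp]\,k^{-2}\tilde e_i\gamma$ in block $k$. Then $\Gamma_{t_k}(k^2\gamma)\ge p_1-o(1)$. Apply Lemma 4 with $\lambda=\mathsf M_1$. □

The data in case 2 satisfy R1–R6 of [7], with the constant envelope $\psi=\mathsf H$. Hence (1) cannot be weakened in the generality of that paper.

Theorem 3 and case 1 show that (4) is necessary for predictable designs. For $d=1$, note that the second inequality in (4) implies the first. This completes the table in the Introduction.

**Theorem 5.** Let $d\ge2$, $r>0$ and $c>0$. There is $m_0=m_0(\rho,Q,c)>0$ with the following property. If $\mathsf M_2\le m_0$, then for some design satisfying P3, all $\varepsilon_t$-minimizers over $\{\|\beta\|\le e^{ct}\}$ with $\varepsilon_t\to0$ are almost surely unbounded.

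*Proof.* Since $b<1$, we can choose an integer $k_0$ with
$$b':=Q(|e-u_0|\le k_0)\min_{|u-u_0|\le1/k_0}\varphi(u)>b.$$
Put $q=k_0^2+1$, and take $\alpha\in(0,1/2)$ with $\alpha\log q<c/2$.

Use (5) with clipping level $k_0$, but only on the last $n_k=\lfloor\alpha t_k\rfloor$ indices of block $k$. Number these indices $1,\dots,n_k$ in the sums and exponents, and take $s_k=kq^{n_k}$. Elsewhere put $X_i=Z_i$.

Then $X_i-Z_i\to0$, and $\|\beta^{(t_k)}\|\le e^{ct_k/2}$ for large $k$. An unperturbed $X_i\in E$ is orthogonal to $\beta^{(t_k)}$. Therefore
$$\liminf_k\Gamma_{t_k}(\beta^{(t_k)})\ge p_2\big(\alpha b'+(1-\alpha)b\big).$$
This exceeds $b$ when $p_2$ is close to one. By Lemma 8, a bounded sequence of vectors has $\limsup\Gamma_t\le b$. □

## 4. EXISTENCE OF CLUSTER POINTS

We now show that the threshold in Theorem 3(2) is sharp for the following designs.

**Assumption P5.** We have $d\ge2$. There is a subspace $E$ of codimension two such that $G(V\setminus E)=0$ for every hyperplane $V$. Every subspace of codimension three is $G$-null.

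In this case $p_1=p_2=G(E)$, and we denote this number by $p$. The next lemma says that two vectors of very different size cannot both overfit the same observations.

**Lemma 5.** Let P1–P3 and P5 hold, $\delta\in(0,1)$ and $\theta>1$. There are constants $R,L_0$, a summable sequence $(c_t)$, events $D(t,L)$ with $\mathsf{prob}\,D(t,L)\le c_t$, and an almost surely finite time $t^*$ with the following property. If $t\ge t^*$, $L\ge L_0$ and $D(t,L)$ does not occur, then
$$\Gamma_t(\beta)+r\,\Gamma_t(\beta')\le p+13\delta\quad\text{whenever } R\le\|\beta\|\le L,\ \ \|\beta'\|\ge L^\theta. \tag{6}$$

*Proof.* Put $w=AL^{-\theta}$, $W=\kappa/L$ and $m=\lfloor d\theta/(\theta-1)\rfloor+1$. We take $L_0$ large enough for the requirements below, in particular for $2w\le W$.

1. *Locating the points fitted by $\beta'$.* Fix a dense sequence of hyperplanes. For a finite set $J$ of indices, let $V_J$ be the first member within $2w$ of every $X_j$, $j\in J$, or the first member of the sequence if there is none. The points indexed by $I_t(\beta')$ are within $w$ of $\beta'^\perp$. So a suitable member exists whenever $J\subset I_t(\beta')$.

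   Start with $J=\emptyset$ and scan $I_t(\beta')$ in increasing order. Add $i$ to $J$ whenever $\operatorname{dist}(X_i,V_J)>W$. We claim that fewer than $m$ indices are added.

   Put $P_J=w^2\mathrm{Id}+\sum_{j\in J}X_jX_j^\top$, and let $\gamma$ be a unit normal of $V_J$. While $|J|<m$, we have $\gamma^\top P_J\gamma\le4mw^2$. Adding $i$ multiplies $\det P_J$ by
$$1+X_i^\top P_J^{-1}X_i\ \ge\ \frac{(X_i^\top\gamma)^2}{\gamma^\top P_J\gamma}\ \ge\ \frac{W^2}{4mw^2}.$$
   After $m$ additions we would have
$$\Big(\frac{W^2}{4mw^2}\Big)^m\le\Big(1+\frac{mB^2}{w^2}\Big)^d .$$
   The two sides have orders $L^{2m(\theta-1)}$ and $L^{2d\theta}$, so this is false for $L\ge L_0$.

   For the final set $J$, put $V_i=V_{J\cap[1,i]}$ and $\chi_i=\mathbb I[\operatorname{dist}(X_i,V_i)\le W]$. Then $\chi_i=1$ on $I_t(\beta')$. For each fixed $J$, the sequences $V_i$ and $\chi_i$ are predictable. The set $J$ divides time into at most $m$ intervals, and $V_i$ is constant on each.

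2. *Predicting $\beta$ at these points.* Take $\eta'$ from Lemma 7 for $k=3$, $F=\mathbb R^d$ and accuracy $\delta/m$. (If $d=2$, take $\eta'=1$.) Require $W\le\eta'/2$.

   Consider one interval $K$, with hyperplane $V$. Project $\beta$ and the points $X_i$, $i\in K$, onto $V\cong\mathbb R^{d-1}$, and replace the other $X_i$ by zero. When $\chi_i=1$, projection changes $X_i^\top\beta$ by at most $WL=\kappa$.

   Apply Lemma 1 in dimension $d-1$, with constants $A+\kappa$, $B$, $\eta'/2$, $\kappa$, to
$$I=\{i\in K\cap I_t(\beta)\mid\chi_i=1\}.$$
   The points $X_i$ with $i\in I$, $i<\tau$, lie within $\eta'$ of a subspace of codimension three in $\mathbb R^d$. By P5 and Lemma 7, there are at most $\delta t/m$ of them for large $t$; if $d=2$, there are none. For $i\in I$, $i>\tau$, we have $|X_i^\top\beta-\hat u_i|\le3\kappa$. Put $\hat u_i=0$ for $i\in K$, $i\le\tau$.

   Joining the intervals gives a sequence $\hat u$. It has accuracy $3\kappa$ at all but $\delta t+m$ of the indices in $I_t(\beta)$ with $\chi_i=1$. The pair $(\chi,\hat u)$ is determined by $J$ and at most $m$ rules. It thus belongs to a fixed list of at most $C't^{md}$ pairs of predictable sequences, where $C'$ does not depend on $L$.

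3. *Counting.* By Lemma 7, choose $\eta_0>0$ such that $\zeta_i=\mathbb I[\operatorname{dist}(X_i,E)<\eta_0]$ satisfies $\sum_{i\le t}\zeta_i\le(p+\delta)t$ for large $t$.

   Apply Lemma 7 again, with $k=1$ and $F=\{\operatorname{dist}(\cdot,E)\ge\eta_0\}$. Here $\pi=0$ by P5. With the resulting $\eta$, put $R=A/\eta$ and require $L_0^\theta\ge R$. For large $t$, each of the sets $I_t(\beta)$ and $I_t(\beta')$ then contains at most $\delta t$ indices with $\zeta_i=0$.

   Let $D(t,L)$ be the event that (3), with weights $\zeta_i\chi_i$, fails for some pair in the list. By Lemma 6 we may take $c_t=C't^{md}e^{-\delta^2t/2}$.

   Put $N_1=\sum\zeta_i\chi_i$ and $N_0=\sum\zeta_i(1-\chi_i)$. Outside $D(t,L)$, inequality (2) and steps 1 and 2 give
$$t\Gamma_t(\beta')\le N_1+4\delta t,\qquad t\Gamma_t(\beta)\le N_0+bN_1+7\delta t+m .$$
   Since $b+r=1$ and $N_0+N_1\le(p+\delta)t$, inequality (6) follows for large $t$. None of the lower bounds on $t$ used here depends on $L$, $\beta$ or $\beta'$. □

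**Theorem 6.** Let P1–P5 hold, and suppose that
$$\mathsf H^2\mathsf M_2>r^2+(\mathsf H+r)\bar\varepsilon. \tag{7}$$
Then, outside one null set, every $\varepsilon_t$-M-estimator has a cluster point, and all its cluster points lie in $\Psi$. By Theorem 3(2), condition (7) is also necessary for this to hold for all predictable designs and all tolerances satisfying P4.

*Proof.*

1. By (7), there is $a$ with $p/(1+r)<a<1-r-\bar\varepsilon$. Since $bp\le p/(1+r)$, we can choose $\delta$ with
$$(1+r)a>p+15\delta,\qquad a>bp+6\delta .$$
   Put $\theta=\sqrt{1+\delta}$ and $L_k=\exp(\theta^k)$, so that $L_{k+1}=L_k^\theta$. Let $R$ be the larger of the radii in Lemmas 3 and 5.

   Let $\Omega'$ be the event that $\sup_{\|\beta\|\ge R}\Gamma_t(\beta)>a$ for all large $t$. It suffices to show that $\Omega'$ is null. Indeed, outside $\Omega'$ the argument of Theorem 1 gives $\|\hat\beta_t\|<R$ infinitely often, and it places all cluster points in $\Psi$.

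2. On $\Omega'$, apart from a null set, choose $t'\ge t^*$ such that the defining inequality and the bound of Lemma 3 hold for all $t\ge t'$. Let $T_k$ be the first $t\ge t'$ at which $\Gamma_t\le a$ on $\{R\le\|\beta\|\le L_k\}$.

   The times $T_k$ are nondecreasing and tend to infinity. Lemma 3 gives $T_k=O(\theta^k)$. Since $1+\delta=\theta^2$, the indices $k$ with $T_{k+1}>(1+\delta)T_k$ have upper density at most $1/2$.

3. Take any other large $k$, and put $t=T_{k+1}$. Some $\beta$ with $R\le\|\beta\|\le L_k$ has $\Gamma_{T_k-1}(\beta)>a$. As $\varphi\ge0$,
$$\Gamma_t(\beta)\ge a(T_k-1)/t\ge a-2\delta .$$
   There is also $\beta'$ with $\|\beta'\|\ge R$ and $\Gamma_t(\beta')>a$. The definition of $T_{k+1}$ forces $\|\beta'\|>L_k^\theta$. These two vectors violate (6), so $D(T_{k+1},L_k)$ occurs.

4. Fix $n$. On $\Omega'$, the events $\bigcup_{t\ge n}D(t,L_k)$ occur for a set of $k$ of lower density at least $1/2$. Each of them has probability at most $\sum_{t\ge n}c_t$. Fatou's lemma, applied to the averages of their indicators, gives
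$$\tfrac12\,\mathsf{prob}(\Omega')\le\sum_{t\ge n}c_t .$$
   Now let $n\to\infty$. □

**Example.** Fit a plane, $X_i=(1,z_i^\top)^\top$ with $z_i\in\mathbb R^2$. Let the errors be standard normal, $\rho(u)=1-\exp(-3u^2/2)$, and $\varepsilon_t\to0$. Let the limit law of $z_i$ put mass $p<1$ at one point and spread the rest uniformly over a square. Then P5 holds, $\mathsf H=1$, $r=1/2$ and $\Psi=\{\beta_0\}$.

- If $p<1/2$, every estimator is strongly consistent under every predictable design.
- If $1/2<p<3/4$, some predictable design makes every estimator almost surely unbounded. Yet under every predictable design, $\beta_0$ is almost surely a cluster point.
- If $p>3/4$, some predictable design gives $\|\hat\beta_t\|\to\infty$ almost surely for every estimator.

In these counterexamples the regressors are bounded, and $t^{-1}\sum X_iX_i^\top$ has a positive definite limit. Least squares is therefore strongly consistent for the same data.

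The exact threshold for the existence of cluster points without P5 is not determined here.

## APPENDIX

We collect three routine facts used above.

**Lemma 6.** Let P1 and P2 hold, and let $\chi_i\in\{0,1\}$ and $\hat u_i\in\mathbb R$ be predictable. Then (3) fails with probability at most $e^{-\delta^2t/2}$.

*Proof.* The variable $\chi_i\varphi(e_i-\hat u_i)$ lies in $[0,1]$. By P2, its conditional mean given $\mathcal F_{i-1}$ is at most $b\chi_i$. Apply Azuma's inequality [1]: a sum of $t$ martingale differences bounded by one exceeds $\delta t$ with probability at most $e^{-\delta^2t/2}$. □

**Lemma 7.** Let $F\subset\mathbb R^d$ be closed, $1\le k\le d$ and $\delta>0$. Let $\pi$ be the supremum of $G(F\cap E)$ over subspaces $E$ of codimension $k$. There is $\eta>0$ with the following property. If the empirical measures of a sequence $(x_i)$ converge weakly to $G$, then for all large $t$,
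$$\#\{l<i\le n\mid x_i\in F,\ \operatorname{dist}(x_i,E)\le\eta\}\le\pi(n-l)+\delta t$$
simultaneously for all $0\le l\le n\le t$ and all $E$ of codimension $k$.

*Proof.* Choose $B'$ with $G(\|x\|\ge B')<\delta/4$. For each $E$, choose $\eta_E>0$ and a continuous $h_E:\mathbb R^d\to[0,1]$ with $\int h_E\,\mathrm dG<\pi+\delta/2$ that equals one on the closed set
$$\big(F\cap\{\operatorname{dist}(\cdot,E)\le2\eta_E\}\big)\cup\{\|x\|\ge B'\}.$$
For all $E'$ near $E$, this set contains $F\cap\{\operatorname{dist}(\cdot,E')\le\eta_E\}$. Finitely many such neighbourhoods cover the Grassmannian. Let $\eta$ be the least of the corresponding $\eta_E$. For each of the finitely many functions, weak convergence gives
$$\max_{n\le t}\Big|\sum_{i\le n}h_E(x_i)-n\int h_E\,\mathrm dG\Big|=o(t).\qquad\square$$

**Lemma 8.** Under P2 and P3, the empirical measures of $(X_i,e_i)$ converge weakly to $G\otimes Q$ almost surely. Under P1, whenever this weak convergence holds, $f_t\to g$ uniformly on bounded sets.

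*Proof.* For bounded continuous $h$, the variables $h(X_i,e_i)-\int h(X_i,e)\,Q(\mathrm de)$ are bounded martingale differences. Their averages tend to zero almost surely. Apply P3 and use a countable convergence-determining family of functions $h$.

Weak convergence gives $f_t\to g$ pointwise. The loss is bounded and uniformly continuous, and the empirical measures are tight. Hence the functions $f_t$ are equicontinuous, and the convergence is uniform on bounded sets. □
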